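# Reflection Positivity Makes the Inflation Hierarchy Converge at a Nearly Quadratic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation technique tests a causal hypothesis by asking whether the observed statistics extend to a network with $n$ copies of every latent variable. Navascués and Wolfe proved that the resulting linear programs converge, with error $O(n^{-1/2})$ for causal compatibility and $O(n^{-1})$ for causal optimization. The latter rate is optimal for their programs. We show that one family of semidefinite constraints on the same variables, reflection positivity, removes this barrier. For every causal structure with categorical observed variables and every $\varepsilon>0$, both errors become $O(n^{-2+\varepsilon})$. The same rate holds in the underlying finite de Finetti theorem. Nothing is assumed about the latent state spaces or the regularity of the compatible set.

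## 1 Introduction

The **causal compatibility problem** asks whether an observed distribution can arise from a given directed acyclic graph with latent variables. The **inflation technique** of Wolfe, Spekkens and Fritz [1] relaxes it to a linear program. Navascués and Wolfe [2] arranged these relaxations into a hierarchy and proved it complete. Their main theorem is a de Finetti theorem with error $O(1/n)$ at order $n$. From it they deduced that a distribution passing the $n$th test is $O(n^{-1/2})$-close to a compatible one. Gitton [3] extended the convergence result to collections of networks.

The error $1/n$ is the cost of sampling without replacement, familiar from exchangeable sequences and arrays [4, 5]. Symmetry alone cannot reduce it. Independent copies of a source, however, also obey **reflection positivity**, a principle central to graph limits [6] and flag algebras [7]. The associated semidefinite programs are known to converge [8], and sampling arguments give bounds of order $1/n$ in that setting as well [9]. Zaytsev and Bellec [10] recently found that such constraints markedly improve exchangeability bounds in a problem on independent random variables, and they pointed out the kinship with inflation.

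We prove that reflection positivity improves the convergence rate of inflation to $n^{-2+\varepsilon}$ in every causal structure. This includes the distance to the compatible set, where the argument of [2] loses a square root.

Quadratic rates are known for entanglement tests with a positive partial transpose [11], and for Schmüdgen certificates on a fixed compact semialgebraic set, up to logarithms [12]. Those results concern a fixed finite number of variables. They do not apply to inflation, whose programs place no bound on the latent state spaces. Our programs also differ from the commuting version of quantum inflation [13], which relaxes the linear program of the same order, whereas ours tighten it.

Section 2 fixes notation and Section 3 defines the hierarchy. Section 4 states the convergence theorems, whose proofs occupy the Appendix. Section 5 treats general causal structures, and Section 6 concludes.

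## 2 Preliminary Definitions

A **correlation scenario** $\mathcal G$ has independent latent variables $U_1,\dots,U_L$, also called **sources**, and finitely many observed variables with fixed finite alphabets. Each observed variable is a function of a nonempty set of sources. Local randomness can be absorbed into a source. The distributions obtained in this way are **compatible** with $\mathcal G$. They form a compact set $\mathcal C$ [14].

The inflation of order $n$ has $n$ **copies** of each source. It has one copy of each observed variable for every choice of copies of that variable's parents. A distribution $Q_n$ of these observed variables is **symmetric** if it is invariant under permuting the copies of any one source. Its **diagonal marginal** $Q_n^g$ is the joint law of $g$ blocks of observed variables, the $i$th block being fed by the $i$th copy of every source.

For a set $S$ of source copies, the **table on $S$** is the list of inflated observed variables whose parents all lie in $S$.

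## 3 The Reflection-Positive Hierarchy for Correlation Scenarios

### 3.1 Two examples

Take one source and one observed bit. As observed in [2], emptying an urn of $n/2$ zeros and $n/2$ ones gives a symmetric $Q_n$ with
$$Q_n^2(0,1)=\frac14+\frac1{4(n-1)}.$$
Every mixture of distributions $P^{\otimes2}$ gives this event probability at most $1/4$. So the de Finetti error $1/n$ is optimal for symmetric distributions. The urn is excluded, already at $n=2$, by the valid constraint $\langle(A^1-\frac12)(A^2-\frac12)\rangle\ge0$.

Next let $A=A(U_1,U_2)$, as in the triangle scenario. Given $U_1^1$, the variables $A^{11}$ and $A^{12}$ are independent and identically distributed. The matrix $Q_n(A^{11}=a,A^{12}=a')$ must therefore be positive semidefinite.

### 3.2 Reflection positivity in an arbitrary correlation scenario

Let $S,R,R'$ be disjoint sets of copies, with a bijection $R\to R'$ that respects sources. For a real function $h$ of the table on $S\cup R$, let $h'$ be the corresponding function of the table on $S\cup R'$. A symmetric $Q_n$ is **reflection positive** if
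$$\langle hh'\rangle_{Q_n}\ge0\qquad\text{for all such }S,R,R',h. \tag{1}$$
The inflation of an actual model satisfies (1), because $h$ and $h'$ are independent and identically distributed given the sources in $S$.

Up to symmetry, (1) consists of at most $(n+1)^{2L}$ linear matrix inequalities. Each has dimension at most the number of entries of $Q_n$. The following programs thus have size polynomial in that of the linear programs of [2].

**Problem 1. Reflection-Positive Inflation for Causal Compatibility**

*Input:* An order $n\ge2$, a scenario $\mathcal G$ and a distribution $P$.

*Semidefinite program:* Find a reflection-positive $Q_n$ with $Q_n^2=P^{\otimes 2}$.

*Summary:* Infeasibility proves that $P\notin\mathcal C$.

**Problem 2. Reflection-Positive Inflation for Causal Optimization**

*Input:* A scenario $\mathcal G$, a polynomial $F(P)=\overline F\cdot P^{\otimes g}$ and an order $n\ge g$.

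*Semidefinite program:* Compute $f_n=\min\overline F\cdot Q_n^g$ over reflection-positive $Q_n$.

*Summary:* The value $f_n$ is a lower bound on $f_\star=\min_{P\in\mathcal C}F(P)$.

Sometimes only the probabilities $P(e)$ of the events in a set $E$ are known. Problem 1 then imposes $Q_n^1(e)=P(e)$ and $Q_n^2(e\times e')=P(e)P(e')$ for $e,e'\in E$.

## 4 Convergence of Reflection-Positive Inflation

**Theorem 1.** *For every correlation scenario $\mathcal G$, degree $g$ and $\varepsilon>0$ there is a constant $C$ with the following property. If $n\ge g$ and $Q_n$ is reflection positive, then there are compatible distributions $P_\mu$ and probabilities $p_\mu$ such that*
$$\Big\|Q_n^g-\sum_\mu p_\mu P_\mu^{\otimes g}\Big\|_1\le Cn^{-2+\varepsilon}.$$
*In particular, $f_n\le f_\star\le f_n+C\|\overline F\|_\infty\, n^{-2+\varepsilon}$.*

Applying Theorem 1 to the squared distance from $P$, as in [2], would give only $n^{-1+\varepsilon}$ for Problem 1. This loss can be avoided.

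**Theorem 2.** *For every correlation scenario $\mathcal G$ and $\varepsilon>0$ there is a constant $C$ with the following property. If Problem 1 is feasible for $P$ at order $n$, then some compatible $\tilde P$ satisfies*
$$\|P-\tilde P\|_2\le Cn^{-2+\varepsilon}.$$
*If only the events in $E$ are specified, then $|P(e)-\tilde P(e)|\le Cn^{-2+\varepsilon}$ for all $e\in E$.*

Hence order $O(\Delta^{-1/2-\varepsilon})$ rejects every distribution at distance at least $\Delta$ from $\mathcal C$. The guarantee in [2] is order $O(\Delta^{-2})$.

The proof replaces the sources one at a time by finite weighted samples, following the pattern of the cardinality bound of [14]. Each replacement gains two factors of nearly $1/n$. First, polynomials of degree nearly $n$ locate the conditional statistics of a source copy to accuracy nearly $1/n$. Second, we average nearly $n$ copies, so that one copy has influence nearly $n^{-2}$ in the directions we could not resolve.

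The sample average still fluctuates by more than $n^{-2}$. But in any direction in which it fluctuates, it can also be pushed either way by reweighting with a square. This produces a bounded number of averages whose convex hull passes within nearly $n^{-2}$ of the target. Reflection positivity is what makes these reweightings legitimate.

**Open Question.** *Is the exponent $2$ optimal for some correlation scenario?*

## 5 General Causal Structures

Section 5 of [2] associates a correlation scenario and a set of events $E$ with any causal structure having categorical observed variables. The construction is by **exogenization** and **unpacking**. The compatible distributions of the original structure, conditioned on its exogenous observed variables, are exactly the vectors $(\tilde P(e))_{e\in E}$ with $\tilde P$ compatible with that scenario. Theorem 2 covers such event sets, and a polynomial in the $\tilde P(e)$ is a polynomial in $\tilde P$. Both rates therefore hold for every such causal structure.

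## 6 Conclusions

Reflection positivity uses no additional copies of the sources, and it brings the error of inflation down to $n^{-2+\varepsilon}$ for both compatibility and optimization. By the urn example, some constraint beyond symmetry is necessary for Theorem 1. Unlike the constants in [2], ours depend on the observed alphabets, and the proof does not make them explicit.

# Appendix

Fix $0<\varepsilon\le1/2$ and put $N=\lceil n^{1-\varepsilon}\rceil$. We show that every sequence of instances with $n\to\infty$ has a subsequence with error $O(n^{-2+3\varepsilon})$. By contradiction, this gives the uniform constants of both theorems, after renaming $\varepsilon$.

All objects below are sequences indexed by $n$, and statements are meant for large $n$. We pass to subsequences finitely many times without comment. "Bounded" means independent of $n$, and estimates on families are uniform.

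## A Flags

We use Razborov's formalism [7]. Give each source infinitely many copies. A **flag** with a finite set $S$ of **roots** is a real function of the table on a finite superset of $S$. Flags are taken modulo the linear relations given by renaming the non-root copies, which we call **dummies**. To multiply flags, first make their dummies disjoint. The **average** $\mathbb E_{S'}$ turns the roots in $S'$ into dummies. It commutes with multiplication by flags that do not involve $S'$.

A symmetric $Q_n$ assigns an expectation $Q(f)$ to each flag represented with at most $n$ copies per source. This is well defined. Indeed, omit one outcome of each observed variable. Products of the remaining indicators, over distinct inflated variables, form a basis that is permuted by renaming. Two basis elements that fit in the order-$n$ inflation and are related by a renaming are also related by a renaming within it.

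Write $f\ge0$ if $f$ is a sum of flags $\mathbb E_{S'}(h^2)$, and $|f|\le b$ if $b\pm f\ge0$. **We admit only flags and sums of squares in which each term uses $o(n)$ copies.** Then (1) gives $Q(f)\ge0$ whenever $f\ge0$. Dummies can be reused across a sum, while their numbers add in a product.

We use three standard facts.

- The relation $\ge0$ holds for nonnegative table functions and is preserved by sums, products and averages. Consequently bounds $|f|\le b$ add and multiply.
- Let a real polynomial $q$ be nonnegative on $\mathbb R$, on $[0,\infty)$, or on $[-1,1]$. Then $q(f)\ge0$ for all $f$, for $f\ge0$, or for $|f|\le1$, respectively. This is the Markov–Lukács theorem, and the certificate has degree $O(\deg q)$.
- The Cauchy–Schwarz inequality holds for vectors of flags, in any constant inner product.

For a vector $y$ of flags, $\|y\|^2$ denotes the flag $\sum_a y_a^2$. A flag is **polynomially bounded** if $|f|\le n^{O(1)}$.

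## B States

A **strength** is a sequence $m$ with $n^c\le m\le n^{\varepsilon/4}$ for some $c>0$. A flag is **moderate** if $|f|\le e^{o(m)}$.

A **state of strength $m$** consists of:

- a root set $S$;
- a linear functional $\mathcal L$ on flags rooted at $S$, with $\mathcal L(1)=1$ and $\mathcal L(f)\ge0$ for $f\ge0$;
- a bounded list of polynomially bounded flags, its **hypotheses**, such that
$$\liminf_n\mathcal L(\sigma\pi)\ge0 \tag{A1}$$
for every moderate $\sigma\ge0$ and every product $\pi$ of distinct hypotheses.

Write $f\succeq0$ if $f+e^{-m+o(m)}=\sum_\pi\sigma_\pi\pi$ with moderate multipliers $\sigma_\pi\ge0$. The empty product is included, and $f$ and the $\sigma_\pi$ may have additional roots. This relation is preserved by sums, products and averages over additional roots, as long as the multipliers stay moderate. If $f\succeq0$ is rooted at $S$, rescaling (A1) gives
$$\mathcal L(f)\ge-e^{-m'}\qquad\text{for every }m'=o(m). \tag{A2}$$

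The next two lemmas adapt the reweighting of pseudo-distributions from [15].

**Lemma 1.** *Take a state of strength $m$ and a strength $m'\le m$. Let $W,H,G$ be rooted at $S\cup S'$, with $W,H\ge0$ moderate, $G$ polynomially bounded, and $WG+H\ge0$. Suppose that*
$$\mathcal L(\mathbb E_{S'}W)\ge e^{-o(m)},\qquad \mathcal L(\mathbb E_{S'}H)\le e^{-m'}\mathcal L(\mathbb E_{S'}W).$$
*Then $\mathcal L'(f)=\mathcal L(\mathbb E_{S'}(Wf))/\mathcal L(\mathbb E_{S'}W)$, with the old hypotheses and $G$, is a state of strength $m'$.*

*Proof.* Let $0\le\sigma\le e^{o(m')}$, and let $\pi$ be a product of old hypotheses. For $\sigma\pi$, apply (A1) with multiplier $\mathbb E_{S'}(W\sigma)/\mathcal L(\mathbb E_{S'}W)$. For $\sigma\pi G$, write $WG=(WG+H)-H$. The first term is handled in the same way. The second contributes at most $e^{o(m')-m'}\to0$ in absolute value. ∎

We call the new state a **refinement**. A relation $f\succeq0$ with polynomially bounded multipliers persists in all refinements.

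**Lemma 2.** *Let $f_1,\dots,f_I\ge0$ be polynomially bounded flags rooted at $S$. Let $b>0$, with $I,b,1/b\le n^{O(1)}$.*

*(a) Some refinement of strength $m/\log^2n$, with the same roots, has as a hypothesis either $4bI-\sum_if_i$ or one of the flags $f_i-b$.*

*(b) Suppose that $f_1-b$ is a hypothesis or is $\ge0$, and let $n^{c}\le M\le n$ with $c>0$. After boundedly many applications of (a), we have $b'\preceq f_1\preceq Mb'$ for some $b'\ge b$, with polynomially bounded multipliers.*

*Proof.* (a) Put $t_i=f_i/b$ and $J=2\lceil2m/\log^2n\rceil$. The powers $t_i^J$ are moderate. If $\mathcal L(t_i^J)\le2^J$ for all $i$, apply Lemma 1 with $W=1$ and $H=4b\sum_i(t_i/4)^J$, using $t\le1+t^J$. Otherwise choose $i$ with $\mathcal L(t_i^J)>2^J$. Apply Lemma 1 with $W=t_i^J$ and $H=b$, using $t^J(t-1)+1\ge0$ for $t\ge0$.

(b) Start with $b'=b$ and apply (a) to $f_1$ alone, with threshold $Mb'/4$. Either we finish or we multiply $b'$ by $M/4$. By (A2) and $\mathcal L(f_1)\le n^{O(1)}$, the second case occurs boundedly often. ∎

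**Lemma 3.** *Let $f$ be a vector of boundedly many polynomially bounded flags rooted at $S$. Let $G_i$ be boundedly many real polynomials of bounded degree, with polynomially bounded coefficients, such that $G_i(f)\succeq0$. Then there is a real vector $\xi$ with $G_i(\xi)\ge-n^{-\omega(1)}$ for all $i$.*

*Proof.* Rescale so that $|f_a|\le1$ and the vector $c$ of all coefficients is bounded. Put
$$e_n=\max\Big\{0,\,-\max_{\|\xi\|_\infty\le1}\min_iG_i(c,\xi)\Big\}.$$
Consider the set of pairs $(c,e)$ with $e\ge0$ and $\min_iG_i(c,\xi)\le-e$ throughout the cube. It is closed, semialgebraic and independent of $n$. By the finiteness theorem [16, Thm. 2.7.2], it is a finite union of sets $\{h_1\ge0,\dots,h_l\ge0\}$. We may assume that $(c,e_n)$ always lies in the same one.

The system $h_j(c,e)\ge0$, $1\pm\xi_a\ge0$, $G_i(c,\xi)\ge0$, $e\ne0$ has no real solution. By the Positivstellensatz [16, Thm. 4.4.2], some $-e^{2s}$ is a sum of squares times products of the $h_j$, the $1\pm\xi_a$ and the $G_i$. This identity does not depend on $n$. Substituting $(c,e_n,f)$ gives $-e_n^{2s}\succeq0$, so $e_n\le n^{-\omega(1)}$ by (A2). ∎

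We call such a $\xi$ an **approximate solution**. Our last tool is a partition of unity built from a Jackson-type kernel.

**Lemma 4.** *Fix $d$, and let $0<\eta<1$. There are polynomials $K_c$ of degree $O(m/\eta)$, indexed by a list of $O(m/\eta)^d$ **labels** $c\in[-1,1]^d$, with the following property. For every vector $x$ of $d$ flags with $|x_a|\le1$, the flags $K_c=K_c(x)$ satisfy*
$$K_c\ge0,\qquad\sum_cK_c=1,\qquad K_c\|x-c\|^2\le\eta^2K_c+4de^{-m}.$$

*Proof.* First let $d=1$. Round $m$ up to an integer and put $q=\lceil6/\eta\rceil$. Define
$$J(\theta)=\Big(\frac{\sin(q\theta/2)}{q\sin(\theta/2)}\Big)^{2m},\qquad\theta_l=\frac{2\pi l}{mq}\quad(0\le l<mq).$$
The trigonometric polynomial $J$ has degree below $mq$, so $\sum_lJ(\theta\pm\theta_l)$ is a constant $Z\ge1$. Give the label $c=\cos\theta_l$ the polynomial
$$K_c(\cos\theta)=\frac{J(\theta-\theta_l)+J(\theta+\theta_l)}{2Z}.$$
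If $x\in[-1,1]$ and $|x-c|\ge\eta$, then $K_c(x)\le(\pi/(q\eta))^{2m}\le e^{-m}$. The three claims thus hold on $[-1,1]$, and hence for flags. For general $d$, take products of these polynomials with $\eta/\sqrt d$ in place of $\eta$. ∎

## C Replacing One Source

**Proposition 5.** *Take a state with roots $S$, and let $\alpha$ be a new copy of some source. Let $x(\alpha)$ be a vector of boundedly many flags rooted at $S\cup\{\alpha\}$. Assume each is represented by a $[0,1]$-valued table function with $O(1)$ dummies. Put $p=\mathbb E_\alpha x(\alpha)$.*

*After boundedly many refinements, whose new roots $\alpha_i$ are copies of the same source, there are boundedly many vectors*
$$X_k=\sum_iw_{k,i}\,x(\alpha_i),\qquad w_{k,i}\in[0,\infty),\qquad\sum_iw_{k,i}\le4,$$
*and a system of relations as in Lemma 3, in $p$, the $X_k$ and auxiliary flags. The relations persist under refinement, and every approximate solution satisfies*
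$$\operatorname{dist}\big(p,\operatorname{conv}\{X_k\}\big)\le n^{-2+3\varepsilon}.$$

*Proof.* Let $d$ be the length of $x$ and $m$ the initial strength. Set
$$M=\lfloor m^{1/(d+22)}\rfloor,\qquad T=M^4,\qquad\Lambda=M^9,\qquad r=M^{d+21},\qquad\delta=\Lambda/N^2.$$
Take the flags $K_c=K_c(x(\alpha))$ of Lemma 4 with $\eta=1/(NM)$.

Each $K_c$ uses $O(NMm)$ dummies. Every term of a flag or certificate below has $O(m)$ factors of at most this size, and we add $O(N)$ roots. So we use $O(Nm^3)=o(n)$ additional copies, as required.

Steps 1 and 2 lower the strength only by powers of $\log n$. Bounds $n^{O(r)}$ therefore remain moderate until the last refinement, and all multipliers below obey such a bound. In (A3), (A4) and (A6) they are polynomially bounded.

**Step 1: sampling rates.** The rates we choose are a variant of Lewis weights [17]. For a real matrix $B\ge N^{-2}\mathbb 1$, write $\|c\|_B^2=c^TB^{-1}c$. For any matrix, write $B[y]=y^TBy$. Define
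$$\kappa_c=N\max(1,\|c\|_B),\qquad\Sigma=\delta^2\mathbb 1+\sum_c\kappa_c^{-1}\,\mathbb E_\alpha(K_c\,xx^T).$$
Call $c$ an **outlier** if $\|c\|_B>1$. We will find $B$ and a constant $\gamma>0$ such that
$$N^2\Sigma[y]\succeq\gamma\Lambda^2B[y] \tag{A3}$$
for all polynomially bounded vectors $y$ of flags rooted at $S$, and
$$\sum_{c\text{ outlier}}\kappa_c\,\mathbb E_\alpha K_c\preceq O(M^{d+19}). \tag{A4}$$

Start with $B=N^{-2}\mathbb 1$ and $\gamma=1$, which satisfy (A3). Given $B$, cut its unit sphere into $O(M^d)$ pieces of $\|\cdot\|_B$-diameter at most $1/M$. Sort the outliers into classes according to the piece containing $c/\|c\|_B$. Let $f_i$ be the sum of $\kappa_c\mathbb E_\alpha K_c$ over the $i$th class, and apply Lemma 2(a) with $b=\Lambda^2M$. The first alternative is (A4), and we stop.

In the second alternative, Lemma 2(b) gives a class with $b'\preceq f_i\preceq Mb'$ and $b'\ge b$. Let $u$ be a point of its piece. Lemma 4 gives
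$$K_c\|x-c\|_B^2\preceq M^{-2}K_c. \tag{A5}$$
For $c$ in this class, it follows that $K_c\big\|x/\|c\|_B-u\big\|_B^2\preceq4M^{-2}K_c$. By Cauchy–Schwarz,
$$K_c\frac{(y\cdot x)^2}{\|c\|_B^2}\succeq K_c\Big(\tfrac12(y\cdot u)^2-4M^{-2}B[y]\Big).$$
Multiply by $\kappa_c$, average, and sum over the class. Since $\kappa_c/\|c\|_B^2=N^2/\kappa_c$, we obtain
$$N^2\Sigma[y]\succeq b'\Big(\tfrac12(y\cdot u)^2-4M^{-1}B[y]\Big).$$
As $\Sigma[y]\ge0$, we may replace $b'$ by $b$. Adding twice the result to $9/\gamma$ times (A3) gives
$$(2+9/\gamma)\,N^2\Sigma[y]\succeq\Lambda^2\,(B+Muu^T)[y].$$

Now replace $B$ by $B+Muu^T$. This can only lower the $\kappa_c$, and hence only raise $\Sigma$. So (A3) holds again with constant $1/(2+9/\gamma)$, and we repeat.

After $t$ rounds, $\det B=N^{-2d}(1+M)^t$. On the other hand, for each fixed $t$, applying (A2) to (A3) with real unit vectors $y$ gives $B\le O(N)\mathbb 1$. Since $M$ is at least a fixed power of $n$, the process stops after boundedly many rounds.

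**Step 2: coordinates.** Let $\Delta_a$ be the leading principal minors of $\Sigma$, with $\Delta_0=1$. By the Cauchy–Binet formula, every principal minor of $\Sigma-\delta^2\mathbb 1$ is a nonnegatively weighted average of squares. Hence $\Delta_a\ge\delta^{2a}$.

Let $\Theta_a$ be the last row of the adjugate of the leading $a\times a$ block of $\Sigma$, padded with zeros. These vectors are $\Sigma$-orthogonal, and $\Sigma[\Theta_a]=\Delta_{a-1}\Delta_a$. By Lemma 2(b), we may assume $\rho_a\preceq\Sigma[\Theta_a]\preceq M\rho_a$ for real numbers $\rho_a\ge\delta^{4d}$.

Let $\Phi$ be the matrix with rows $\Phi_a=(M\rho_a)^{-1/2}\Theta_a$. Its entries are polynomially bounded flags, and
$$\Phi\Sigma\Phi^T=\operatorname{diag}(v_a),\qquad M^{-1}\preceq v_a\preceq1,\qquad\delta^2\|\Phi_a\|^2\preceq1. \tag{A6}$$

A **point** is a new copy $\alpha$ together with a real weight $w$. For a point, put $z=w\,\Phi x(\alpha)$. For a flag $f$ depending on a point, define the intensity
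$$\nu(f)=\sum_c\kappa_c\,\mathbb E_\alpha\big(K_c\,f(\alpha,1/\kappa_c)\big).$$
With $e_a$ the standard basis vectors, the definitions give
$$\nu(z)=\Phi p,\qquad\nu(z_az)=v_ae_a-\delta^2\Phi\Phi_a,\qquad\nu(z_a^2)\preceq1. \tag{A7}$$

By (A5), $K_c\|x\|_B^2\preceq4(\kappa_c/N)^2K_c$. By (A3) and (A6), $B[\Phi_a]\preceq N^2/(\gamma\Lambda^2)$. Cauchy–Schwarz gives $z_a^2\le w^2B[\Phi_a]\|x\|_B^2$. Since $4/(\gamma\Lambda^2)\le T^{-4}$, we conclude that
$$\nu(hz_a^2)\preceq T^{-4}\nu(h)\qquad\text{for moderate }h\ge0. \tag{A8}$$

**Step 3: tilted Poisson samples.** Let $k=(a,\pm)$ range over the $2d$ signed coordinates. Put
$$\tau=\pm Tz_a/2,\qquad\nu_k(f)=\nu\big((1+\tau)^2f\big).$$
For a finite list of points, let $X_k=\sum_iw_ix(\alpha_i)$ and
$$Y_k=X_k-p\pm T\delta^2\Phi_a,\qquad\zeta_k=\Phi Y_k\mp Tv_ae_a. \tag{A9}$$
Define a formal expectation $\Pi_k$ on polynomials in $\Phi X_k$ by the generating series of a Poisson process of intensity $\nu_k$:
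$$\Pi_k\big[e^{\xi\cdot\Phi X_k}\big]=\exp\nu_k(e^{\xi\cdot z}-1).$$

By (A7), the first cumulant of the coordinate $\zeta_{k,b}$ is $\frac{T^2}{4}\nu(z_a^2z_b)$. It lies between $-1/4$ and $1/4$ in the order $\preceq$, by (A7), (A8) and $\pm2z_b\le T^{-2}+T^2z_b^2$.

For $j\ge2$ the $j$th cumulant is $\nu_k(z_b^j)$. By (A8), $\nu_k(h)\preceq4\nu(h)$ for moderate $h\ge0$. So the even cumulants of order at most $2M$ lie between $0$ and $4$. The odd ones lie between $-4$ and $4$, because $\pm2z_b^j\le z_b^{j-1}+z_b^{j+1}$.

The moment of order $2M$ is a sum of at most $(2M)^{2M}$ products of cumulants. Therefore
$$\Pi_k[\zeta_{k,b}^{2M}]\preceq(8M)^{2M}. \tag{A10}$$

**Step 4: realizing the samples with $o(n)$ copies.** Attaching a factor $K_c$ to each of about $N$ points would use too many dummies. We instead weight most of the points by a single square of low degree.

Put $s=\sum_{\|c\|_B\le1}K_c$. Split $\nu=\nu'+\nu''$, where $\nu'(f)=N\,\mathbb E_\alpha(s^2f(\alpha,1/N))$. The remainder $\nu''$ consists of the outlier terms and a term with density $Ns(1-s)\ge0$. Define
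$$\varphi=s(1+\tau)-1\quad\text{at }w=1/N,\qquad\nu_k''(f)=\nu''\big((1+\tau)^2f\big),$$
and let $\lambda_1=N\,\mathbb E_\alpha\varphi^2$ and $\lambda_2=\nu_k''(1)$.

We have $\varphi^2\le2(1-s)+2s^2\tau^2$ and $\nu(\tau^2)\preceq T^2$. Also, $N\,\mathbb E_\alpha(1-s)$ is at most the left side of (A4), and $\nu''(1)$ is at most twice that side. Hence
$$0\le\lambda_1,\lambda_2\preceq M^{d+20}=r/M. \tag{A11}$$

For $\ell$ points of weight $1/N$, consider the power series
$$\Psi(\theta)=e^{-\theta N\mathbb E_\alpha\varphi}\prod_{i=1}^{\ell}\big(1+\theta\varphi(\alpha_i)\big).$$
Let $\Psi_r$ be its Taylor polynomial of order $r$, evaluated at $\theta=1$. For a polynomial $f$ in $\Phi X_k$, define
$$\mathcal S_k[f]=\sum_{\ell\le3N}\frac{e^{-N}N^\ell}{\ell!}\sum_{\ell'\le r}\frac1{\ell'!}\;\mathbb E_{\alpha_1,\dots,\alpha_\ell}\,(\nu_k'')^{\otimes\ell'}\big[\Psi_r^2f\big]. \tag{A12}$$
Here $\nu_k''$ acts on each of $\ell'$ further points, and $X_k$ sums over all $\ell+\ell'$ points. Expanding the $\nu_k''$ writes (A12) as a sum of $n^{O(r)}$ terms $\mathbb E(Wf)$ with $0\le W\le n^{O(r)}$. Each term has fixed roots and fixed real weights, of total at most $3+r/N\le4$.

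We evaluate (A12) for $f=1$ and $f=\zeta_{k,b}^{2M}$. The inner sum is a polynomial in $\ell$ of degree $O(r)$, whose coefficients are flags bounded by $n^{O(r)}$. For $\ell>3N$ the Poisson weight is at most $(e/3)^\ell$. Since $r\log n=o(N)$, extending the sum to all $\ell$ changes it by a flag bounded by $e^{-\Omega(N)}$.

To compute the extended sum, replace $\Psi_r^2$ by $\Psi(\theta_1)\Psi(\theta_2)$, insert $\theta_3^{\ell'}$, and sum over all $\ell$ and $\ell'$. For $f=e^{\xi\cdot\Phi X_k}$ this gives the formal series
$$e^{\theta_1\theta_2\lambda_1+\theta_3\lambda_2}\;\exp\Big(N\,\mathbb E_\alpha\big[(1+\theta_1\varphi)(1+\theta_2\varphi)(e^{\xi\cdot z}-1)\big]+\theta_3\,\nu_k''(e^{\xi\cdot z}-1)\Big).$$
The extended sum is recovered by truncating at order $r$ in each $\theta_i$ and setting all $\theta_i=1$.

Since $(1+\varphi)^2=s^2(1+\tau)^2$, the second factor at $\theta=(1,1,1)$ is the generating series of $\Pi_k$. For $f=\zeta_{k,b}^{2M}$, that factor thus contributes a polynomial in $\theta$ whose coefficients sum to $\Pi_k[f]$. It has degree at most $2M$ in each $\theta_i$, and its coefficients are bounded by $n^{O(M)}$.

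Write $\exp_j$ for the exponential series truncated at order $j$. The truncation multiplies the coefficient of $\theta_1^i\theta_2^j\theta_3^l$ by $\exp_{r-\max(i,j)}(\lambda_1)\exp_{r-l}(\lambda_2)$. Compare this factor with
$$Z_k=\exp_r(\lambda_1)\exp_r(\lambda_2)\ge1.$$
By (A11) they differ, in the order $\preceq$, by at most
$$2e^{r/M}\sum_{j>r/2}\frac{(r/M)^j}{j!}\le e^{-r}.$$
The extended sum is therefore $Z_k\Pi_k[f]$ up to an error $e^{-r}n^{O(M)}=o(1)$. For $f=1$ it is exactly $Z_k$. With (A10), this yields
$$\mathcal S_k[1]\ge Z_k/2\ge\tfrac12,\qquad\mathcal S_k[\zeta_{k,b}^{2M}]\preceq4(8M)^{2M}\mathcal S_k[1]. \tag{A13}$$

**Step 5: selecting one term.** Give the $2d$ samples disjoint roots, and let $\mathcal S$ be the product of the $\mathcal S_k$. With $q=2d^2$, put
$$G=1-M^{-4}\sum_{k,b}\zeta_{k,b}^2,\qquad H_0=\sum_{k,b}\big(qM^{-4}\zeta_{k,b}^2\big)^M.$$
Since $qt\le1+(qt)^M$ for $t\ge0$, we have $G+H_0\ge0$. By (A13), $\mathcal S[1]\ge4^{-d}$ and
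$$\mathcal S[H_0]\preceq4q\,(64q/M^2)^M\,\mathcal S[1]\le e^{-2M}\mathcal S[1].$$

Let $I=n^{O(r)}$ be the number of terms $W$ in $\mathcal S$. By (A2),
$$\sum_W\Big(\mathcal L\big(\mathbb E(WH_0)\big)+e^{-2M}/I\Big)\le e^{-M}\sum_W\mathcal L(\mathbb EW).$$
Some single term satisfies the same inequality. For that term, $\mathcal L(\mathbb EW)\ge e^{-M}/I$. Lemma 1, with $H=WH_0$, now gives a refinement of strength $M$ with hypothesis $G$. The selected term fixes the new roots and the weights $w_{k,i}$.

The required system consists of $G\succeq0$ and the inequalities in (A6). Its variables are $p,X_k,\Phi,v$, with $Y_k$ and $\zeta_k$ given by (A9). Any approximate solution satisfies
$$\Phi Y_k=\pm Tv_ae_a+\zeta_k,\qquad Tv_a\ge M^3/2,\qquad\|\zeta_k\|\le2M^2,\qquad\delta\|\Phi_a\|\le2.$$
Every unit vector then has positive inner product with some $\Phi Y_k$. So $0$ is interior to $\operatorname{conv}\{\Phi Y_k\}$. This forces $\Phi$ to be invertible and gives $0\in\operatorname{conv}\{Y_k\}$. By (A9),
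$$\operatorname{dist}\big(p,\operatorname{conv}\{X_k\}\big)\le2T\delta=2M^{13}/N^2\le n^{-2+3\varepsilon}.\qquad∎$$

## D Replacing All Sources

Choose one copy $\alpha_j$ of each source. Let $h(\alpha_1,\dots,\alpha_L)$ be the indicator vector of the joint outcome of the observed variables they feed. From now on, $p=\mathbb E_{\alpha_1,\dots,\alpha_L}h$. Its entries sum to $1$, and $Q(p^{\otimes g})=Q_n^g$.

**Proposition 6.** *Suppose a state without roots has a hypothesis $G(p)$, where $G$ has bounded degree and bounded coefficients. Then there are a real vector $p^*$ and $\tilde P\in\mathcal C$ with*
$$G(p^*)\ge-n^{-6},\qquad\|p^*-\tilde P\|=O(n^{-2+3\varepsilon}).$$

*Proof.* Put $p^{(0)}=4^{-L}p$. We apply Proposition 5 to the sources in order, obtaining vectors with blocks
$$p^{(j)}_{k_1\dots k_j}=4^{-L}\sum_{\alpha_1,\dots,\alpha_j}w^{(1)}_{k_1,\alpha_1}\cdots w^{(j)}_{k_j,\alpha_j}\;\mathbb E_{\alpha_{j+1},\dots,\alpha_L}h.$$
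At stage $j$, the vector $x(\alpha)$ is $p^{(j-1)}$ with $\alpha_j=\alpha$ left unaveraged. It has bounded length and $O(1)$ dummies, and it is $[0,1]$-valued because each family of weights sums to at most $4$. The resulting $X_k$ is the part of $p^{(j)}$ with $k_j=k$.

The last vector $p^{(L)}$ is a function of the table on the roots. Partition its range into polynomially many cells of diameter at most $n^{-3}$. The indicator $W$ of some cell has $\mathcal L(W)\ge n^{-O(1)}$. Fix a table in that cell, and let $V$ be the value of $p^{(L)}$ on it. Lemma 1, with $H=0$, adds the hypothesis $n^{-6}-\|p^{(L)}-V\|^2$.

Apply Lemma 3 jointly to this hypothesis, to $G(p)$, to the normalization of $p$, and to the $L$ systems from Proposition 5. Let $p^*$ be the value of $p$ in the approximate solution. In that solution, each $p^{(j-1)}$ lies within $n^{-2+3\varepsilon}$ of a convex combination of the parts of $p^{(j)}$. Call the coefficients $t^{(j)}_k$, and put
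$$\mu_j(\alpha)=\sum_kt_k^{(j)}w^{(j)}_{k,\alpha}\ge0.$$
Convex combinations do not increase errors in the maximum norm. Hence
$$p^*=\sum_{\alpha_1,\dots,\alpha_L}\mu_1(\alpha_1)\cdots\mu_L(\alpha_L)\,h(\alpha_1,\dots,\alpha_L)+O(n^{-2+3\varepsilon}),$$
where $h$ is evaluated on the fixed table.

The sum has total mass $1+O(n^{-2+3\varepsilon})$. Normalize each $\mu_j$, take it as the law of $U_j$, and use the fixed table as the response functions. This is a model for $\mathcal G$, and its distribution is the required $\tilde P$. ∎

## E Proofs of the Theorems

Take $m=n^{\varepsilon/4}$.

**Proof of Theorem 2.** If all of $P$ is given, let $E$ be the set of individual outcomes. Put
$$G(p)=-\sum_{e\in E}\big(p(e)-P(e)\big)^2.$$
Then $-G\ge0$, and the constraints of Problem 1 give $Q(G)=0$. If $0\le\sigma\le b$, then $(b-\sigma)(-G)\ge0$, so $Q(\sigma G)\ge bQ(G)=0$. Thus $Q$ is a state with hypothesis $G$.

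Proposition 6 gives $|p^*(e)-P(e)|\le n^{-3}$. Therefore $|\tilde P(e)-P(e)|=O(n^{-2+3\varepsilon})$ for all $e\in E$. ∎

**Proof of Theorem 1.** By convex duality, the $\ell_1$ distance from $Q_n^g$ to $\operatorname{conv}\{P^{\otimes g}:P\in\mathcal C\}$ is the maximum of $f_\star-\overline F\cdot Q_n^g$ over $\|\overline F\|_\infty\le1$. Choose a maximizer for each $n$. Put $t=F(p)$ and $f=Q(t)$, so that $|t|\le1$.

We concentrate $t$ with a Chebyshev polynomial $C_N$ of degree $N$, a standard device in degree bounds for sums of squares [18]. Let
$$\beta=(m/N)^2,\qquad G=f+2\beta-t,\qquad W=C_N(1+G)^2.$$
For real $t\in[-1,1]$, we have $W\le1$ when $G\le0$. When $G\ge\beta$, we have $W\ge C_N(1+\beta)^2\ge e^{2m}/4$. The following inequalities therefore hold on $[-1,1]$, and hence for flags:
$$WG+2\ge0,\qquad W\ge\tfrac1{12}e^{2m}(G-\beta).$$

The second gives $Q(W)\ge e^{2m}\beta/12$. Set $\mathcal L(\cdot)=Q(W\,\cdot)/Q(W)$. For moderate $\sigma\ge0$, the first gives
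$$\mathcal L(\sigma G)\ge-2Q(\sigma)/Q(W)\to0.$$
So $\mathcal L$ is a state with hypothesis $G$.

Proposition 6 yields $F(p^*)\le f+2\beta+n^{-6}$. The polynomials $F$ are uniformly Lipschitz on bounded sets, and $\beta\le n^{-2+3\varepsilon}$. Hence
$$f_\star\le F(\tilde P)\le f+O(n^{-2+3\varepsilon}).\qquad∎$$
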